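\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{re}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{A short complexity proof for regularized momentum descent ascent on stochastic nonconvex-concave minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Xu showed that their first-order regularized momentum descent ascent algorithm (FORMDA) reaches an $\varepsilon$-stationary point of a stochastic nonconvex-concave minimax problem in $\tilde{\mathcal O}(\varepsilon^{-6.5})$ iterations. We give a short, self-contained proof of this theorem that covers their whole parameter range with no loss in the constants. The idea is to place the squared distance to the dual iterate inside the maximum that defines the value function. The resulting potential is controlled by one inequality, valid at every dual point. No inner maximizer has to be tracked, and no value function has to be differentiated.
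\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\X}\max_{y\in\Y}\ g(x,y)=\E_{\zeta\sim\mathcal D}[G(x,y,\zeta)].
\end{equation}
The sets $\X\subseteq\mathbb R^{d_x}$ and $\Y\subseteq\mathbb R^{d_y}$ are nonempty, convex and compact. The smooth function $g$ is concave in $y$, need not be convex in $x$, and is accessed through sampled gradients.

Zhang and Xu \cite{ZX} introduced the single-loop algorithm FORMDA for \eqref{prob}. It takes variance-reduced descent ascent steps on $g_k(x,y)=g(x,y)-\frac{\rho_k}{2}\|y\|^2$, where $\rho_k\downarrow0$. Their main result \cite[Theorem 2.1]{ZX} is an iteration complexity of $\tilde{\mathcal O}(\varepsilon^{-6.5})$. Its proof rests on
\[
\Phi_k(x)=\max_{u\in\Y}g_k(x,u),\qquad y_k^*(x)=\arg\max_{u\in\Y}g_k(x,u).
\]
It needs a formula for $\nabla\Phi_k$, the Lipschitz continuity of $\nabla\Phi_k$, a bound on the drift of $y_k^*(x)$ in both $x$ and $k$, and a recursion for $\|y_k-y_k^*(x_k)\|^2$. A multiple of this squared distance is then added to $\Phi_k(x_k)$, along with the estimator errors and two corrections for the changing regularization.

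We move the squared distance inside the maximum and work with
\begin{equation}\label{idea}
\max_{u\in\Y}\Big\{g_k(x_k,u)+\frac{\mu_k}{2}\|u-y_k\|^2\Big\},\qquad 0<\mu_k\le\frac{\rho_k}{4}.
\end{equation}
For a fixed $u$, the descent step controls the change of the first term, and the ascent step controls the change of the second. We add the two estimates and maximize over $u$ only at the end. Since $u$ does not move, there is no drift to estimate. The four facts above and the two corrections all become unnecessary, and the theorem follows from this one lemma and the standard variance recursion.

\subsection{Related Works.}

For nonconvex-strongly concave problems, Lin et al.\ \cite{LJJ} analyzed gradient descent ascent (GDA) as inexact descent on the value function, with the error measured by the distance to the inner maximizer. Huang et al.\ \cite{Huang} combined this approach with the recursive momentum estimator of Cutkosky and Orabona \cite{CO} in the Acc-MDA algorithm, on which FORMDA is modeled. Tapia-Riera et al.\ \cite{TCP} recently shortened the deterministic analysis. Their proof keeps the smoothness of the value function, the Lipschitz continuity of the maximizer and the tracking recursion. Yang et al.\ \cite{YKH} measured the dual error in function values instead, under Polyak-{\L}ojasiewicz conditions.

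For nonconvex-concave problems, Xu et al.\ \cite{AGP} obtained an $\mathcal O(\varepsilon^{-4})$ bound in the deterministic setting by vanishing dual regularization. Li et al.\ \cite{LNPZ} analyzed deterministic regularized GDA with the potential $2\Phi_k-g_k$, starting from a descent estimate for $\Phi_k$. That potential brings the initial dual gap $\Phi_1(x_1)-g_1(x_1,y_1)$ into the bound, a quantity that appears neither in \cite{ZX} nor below. In the stochastic setting, Zhang et al.\ \cite{SPDE} reached the better complexity $\mathcal O(\varepsilon^{-4.5})$ with a variance-reduced extragradient method. Their result concerns a different algorithm and does not imply the theorem on FORMDA.

Several ingredients of our proof are borrowed. The parameter schedule and the weights on the estimator errors come from \cite{ZX}. Lemma \ref{lem:var} is the variance recursion of \cite{CO}, also used in \cite{Huang,ZX}. The one-step estimates \eqref{xstep} and \eqref{ystep} are standard, and versions of them at $u=y_k^*(x_k)$ occur in \cite{ZX}. Davis and Drusvyatskiy \cite{DD} used the Moreau envelope as a potential, and \eqref{idea} can be viewed as a dual Moreau envelope with the sign of the quadratic reversed. The recursion \eqref{pointwise} resembles those of Nesterov's estimate sequences \cite{Nes}. To our knowledge, the use of \eqref{idea} to analyze descent ascent is new.

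\medskip
\noindent\textbf{Notations}\quad
All norms are Euclidean, and $\mathcal P_{\mathcal Z}$ is the projection onto $\mathcal Z$. We write $z=(x,y)$, $\sigma_y=\max_{y\in\Y}\|y\|$ and $g^*=\min_{x\in\X}\max_{y\in\Y}g(x,y)$. The symbol $\tilde{\mathcal O}$ suppresses logarithms and factors independent of $\varepsilon$.

Section \ref{sec2} recalls the algorithm and proves the complexity bound, first for \eqref{prob} and then with nonsmooth terms. Section \ref{sec3} concludes.

\section{The Regularized Momentum Descent Ascent Algorithm}\label{sec2}

For a batch $I=\{\zeta_1,\dots,\zeta_b\}$, put
\[
\tilde G_k(x,y;I)=\frac1b\sum_{j=1}^bG(x,y,\zeta_j)-\frac{\rho_k}{2}\|y\|^2.
\]
Algorithm \ref{alg} is the method of \cite{ZX}. As in that paper, the weights $\eta_k,\gamma_k,\theta_k$ are required to lie in $(0,1]$. In particular, all iterates are feasible.

\begin{algorithm}[ht]
\caption{FORMDA \cite{ZX}}\label{alg}
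\textbf{Step 1}: Choose $z_1=(x_1,y_1)\in\X\times\Y$ and a batch size $b$. Let $k=1$.

\textbf{Step 2}: Take a fresh batch $I_k$ of $b$ independent samples from $\mathcal D$, and form
\begin{align*}
v_k&=\nabla_x\tilde G_k(z_k;I_k)+(1-\gamma_{k-1})[v_{k-1}-\nabla_x\tilde G_{k-1}(z_{k-1};I_k)],\\
w_k&=\nabla_y\tilde G_k(z_k;I_k)+(1-\theta_{k-1})[w_{k-1}-\nabla_y\tilde G_{k-1}(z_{k-1};I_k)],
\end{align*}
omitting the bracketed terms when $k=1$.

\textbf{Step 3}: Set
\begin{align*}
\tilde x_{k+1}&=\mathcal P_\X(x_k-\alpha_kv_k),& x_{k+1}&=x_k+\eta_k(\tilde x_{k+1}-x_k),\\
\tilde y_{k+1}&=\mathcal P_\Y(y_k+\beta w_k),& y_{k+1}&=y_k+\eta_k(\tilde y_{k+1}-y_k).
\end{align*}
\textbf{Step 4}: Increase $k$ by one and return to Step 2.
\end{algorithm}

The assumptions on the problem are those of \cite{ZX}.

\begin{ass}\label{a1}
There is $l>0$ such that, for all $\zeta$, all $z,z'\in\X\times\Y$ and $i\in\{x,y\}$,
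\[
\|\nabla_iG(z,\zeta)-\nabla_iG(z',\zeta)\|\le l(\|x-x'\|+\|y-y'\|).
\]
\end{ass}

\begin{ass}\label{a2}
For all $z\in\X\times\Y$ and $i\in\{x,y\}$,
\[
\E[\nabla_iG(z,\zeta)]=\nabla_ig(z),\qquad \E\|\nabla_iG(z,\zeta)-\nabla_ig(z)\|^2\le\delta^2.
\]
\end{ass}

The next assumption collects the parameter choices.

\begin{ass}\label{a3}
With $L=l+\rho_1$ and $0<\beta\le\frac1{6L}$,
\begin{gather*}
\eta_k=\frac1{(k+2)^{5/13}},\qquad \alpha_k=\frac{a_4}{(k+2)^{4/13}},\qquad \rho_k=\frac{L}{(k+1)^{2/13}},\\
\gamma_k=\frac{a_5}{(k+2)^{12/13}},\qquad \theta_k=\frac{a_6}{(k+2)^{8/13}},
\end{gather*}
where
\[
0<a_4\le\frac{\beta}{16},\qquad 0<a_1,a_2\le\frac{ba_4}{2L\beta},\qquad
a_5\ge\frac{4a_4}{a_1}+\frac{12}{13},\qquad a_6\ge\frac{80a_4}{a_2}+\frac{12}{13}.
\]
\end{ass}

This includes every choice allowed in \cite[Theorem 2.1]{ZX}, which further requires $a_4\le\min\{\frac1{8L},\frac{\beta}{8\sqrt5}\}$ and $a_1,a_2\le\frac{b}{32a_4L^2}$. Taking expectations shows that $g$ satisfies the bound in Assumption \ref{a1}. Hence $g_k(\cdot,y)$ has an $l$-Lipschitz gradient, and $g_k(x,\cdot)$ is $\rho_k$-strongly concave with an $L$-Lipschitz gradient.

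\begin{defi}\label{gap}
The stationarity gap of \eqref{prob} at the $k$th iterate is
\[
\nabla\mathcal G_k=\begin{pmatrix}
\frac1{\alpha_k}\big(x_k-\mathcal P_\X(x_k-\alpha_k\nabla_xg(z_k))\big)\\[3pt]
\frac1\beta\big(y_k-\mathcal P_\Y(y_k+\beta\nabla_yg(z_k))\big)
\end{pmatrix},
\]
and $T(\varepsilon)=\inf\{k\ge1:\E\|\nabla\mathcal G_k\|^2\le\varepsilon^2\}$.
\end{defi}

By Jensen's inequality, the iterate with $k=T(\varepsilon)$ also meets the criterion $\E\|\nabla\mathcal G_k\|\le\varepsilon$ of \cite{ZX}.

\subsection{Complexity analysis.}

Denote the step directions and the estimator errors by
\[
p_k=\frac{\tilde x_{k+1}-x_k}{\alpha_k},\quad q_k=\frac{\tilde y_{k+1}-y_k}{\beta},\quad
e_k^x=v_k-\nabla_xg_k(z_k),\quad e_k^y=w_k-\nabla_yg_k(z_k),
\]
and let
\[
s_k=\eta_k\alpha_k=\frac{a_4}{(k+2)^{9/13}},\qquad \mu_k=\frac{4a_4}{\beta}\rho_k,\qquad
\lambda_k=\eta_k\beta\mu_k=4a_4\eta_k\rho_k.
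\]
Thus $x_{k+1}=x_k+s_kp_k$ and $y_{k+1}=y_k+\eta_k\beta q_k$. Assumption \ref{a3} gives $l=(1-2^{-2/13})L$, $\rho_k\le L$ and $L^2\alpha_k\le a_4\rho_k^2$, and therefore
\begin{equation}\label{rel}
l\le\frac L4,\qquad \mu_k\le\frac{\rho_k}{4},\qquad 4L^2s_k\le\lambda_k\rho_k,\qquad 4Ls_k\le\lambda_k\le1.
\end{equation}
Our potential is \eqref{idea} shifted by a constant:
\begin{equation}\label{H}
\Psi_k=\max_{u\in\Y}H_k(u),\qquad
H_k(u)=g(x_k,u)+\frac{\rho_k}{2}\big(\sigma_y^2-\|u\|^2\big)+\frac{\mu_k}{2}\|u-y_k\|^2.
\end{equation}
The last two terms of $H_k$ are nonnegative on $\Y$. Hence $\Psi_k\ge g^*$, and decreasing $\rho_k$ or $\mu_k$ can only decrease $H_k$. The following lemma is the main step, and it holds along every sample path.

\begin{lem}\label{lem:main}
Under Assumptions \ref{a1}--\ref{a3}, for all $k\ge1$ we have $\Psi_{k+1}\le\Psi_k+R_k$, where
\[
R_k=-\frac{s_k}{2}\|p_k\|^2-\frac{3\beta\lambda_k}{8}\|q_k\|^2+2s_k\|e_k^x\|^2+8a_4\eta_k\|e_k^y\|^2.
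\]
\end{lem}

\begin{proof}
Fix any $u\in\Y$, and write $r=\|u-y_k\|$ and $\tilde y=\tilde y_{k+1}$. We drop the index $k$ from the parameters, directions, estimators and errors. The two projections satisfy
\begin{equation}\label{proj}
\langle v,p\rangle\le-\|p\|^2,\qquad \langle w,u-\tilde y\rangle\le\langle q,u-\tilde y\rangle.
\end{equation}

For the descent step, note that $\|\nabla_xg_k(x_k,u)-v\|\le lr+\|e^x\|$, and that \eqref{rel} gives $ls\le\frac12$ and $2sl^2\le\frac{\lambda\rho}{8}$. Smoothness of $g_k(\cdot,u)$, \eqref{proj} and Young's inequality yield
\begin{align}
g_k(x_{k+1},u)-g_k(x_k,u)
&\le s\langle v,p\rangle+s(lr+\|e^x\|)\|p\|+\frac{ls^2}{2}\|p\|^2\nonumber\\
&\le-\frac s2\|p\|^2+2s\|e^x\|^2+\frac{\lambda\rho}{8}r^2.\label{xstep}
\end{align}

For the ascent step, expand $g_k(x_k,\cdot)$ around $y_k$, using strong concavity at $u$ and smoothness at $\tilde y$. With \eqref{proj} and $u-\tilde y=u-y_k-\beta q$, this gives
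\begin{align}
g_k(x_k,u)-g_k(x_k,\tilde y)
&\le\langle w-e^y,u-\tilde y\rangle-\frac\rho2r^2+\frac{L\beta^2}{2}\|q\|^2\nonumber\\
&\le\langle q,u-y_k\rangle-\beta\|q\|^2+\|e^y\|(r+\beta\|q\|)-\frac\rho2r^2+\frac{L\beta^2}{2}\|q\|^2\nonumber\\
&\le\langle q,u-y_k\rangle-\frac{7\beta}{8}\|q\|^2+\frac2\rho\|e^y\|^2-\frac\rho4r^2.\label{ystep}
\end{align}
The last line uses $\|e^y\|(r+\beta\|q\|)\le\frac2\rho\|e^y\|^2+\frac\rho4(r^2+\beta^2\|q\|^2)$ and $(\frac\rho4+\frac L2)\beta\le\frac18$. Expanding a square and using $\eta\le1$, we also have
\begin{equation}\label{dist}
\frac\mu2\|u-y_{k+1}\|^2-\frac\mu2r^2\le-\lambda\langle q,u-y_k\rangle+\frac{\beta\lambda}{2}\|q\|^2.
\end{equation}

Since $\rho_k$ and $\mu_k$ decrease, $H_{k+1}(u)-H_k(u)$ is at most the sum of the left sides of \eqref{xstep} and \eqref{dist}. Add these two inequalities and $\lambda$ times \eqref{ystep}. The inner products cancel, and we get
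\[
H_{k+1}(u)-H_k(u)\le\lambda\Big[g_k(x_k,\tilde y)-g_k(x_k,u)-\frac\rho8r^2\Big]+R_k.
\]
The bracket is at most $H_k(\tilde y)-H_k(u)$, because $\mu\le\rho/4$. Thus
\begin{equation}\label{pointwise}
H_{k+1}(u)\le(1-\lambda)H_k(u)+\lambda H_k(\tilde y)+R_k\le\Psi_k+R_k.
\end{equation}
Maximizing over $u\in\Y$ proves the lemma.
\end{proof}

The error terms in $R_k$ are handled by the usual recursion for momentum estimators.

\begin{lem}\label{lem:var}
Under Assumptions \ref{a1} and \ref{a2}, for all $k\ge1$,
\[
\E\|e_{k+1}^y\|^2\le(1-\theta_k)\E\|e_k^y\|^2+\frac{2\theta_k^2\delta^2}{b}+\frac{4l^2}{b}\E\|z_{k+1}-z_k\|^2.
\]
The same inequality holds for $e^x$, with $\gamma_k$ in place of $\theta_k$.
\end{lem}

\begin{proof}
The noise $\xi(z)=\nabla_y\tilde G_j(z;I_{k+1})-\nabla_yg_j(z)$ does not depend on $j$, since the regularizer cancels. Step 2 therefore reads
\[
e_{k+1}^y=(1-\theta_k)e_k^y+\theta_k\xi(z_k)+[\xi(z_{k+1})-\xi(z_k)].
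\]
Condition on $I_1,\dots,I_k$, which determine $e_k^y$, $z_k$ and $z_{k+1}$. Each of the last two terms is then an average of $b$ independent centered vectors. Their second moments are at most $\theta_k^2\delta^2/b$ and $2l^2\|z_{k+1}-z_k\|^2/b$, and their inner products with $e_k^y$ have mean zero. The claim follows from $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ and $(1-\theta_k)^2\le1-\theta_k$. The argument for $e^x$ is identical.
\end{proof}

We can now prove the complexity bound. The initial data enter through
\[
\Delta=\max_{u\in\Y}g_1(x_1,u)-g^*+2^{3/13}\,\E\big[a_1\|e_1^x\|^2+a_2\|e_1^y\|^2\big],
\]
in which the expectation is at most $(a_1+a_2)\delta^2/b$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\varepsilon>0$. Then $T(\varepsilon)$ is finite, and either $T(\varepsilon)=1$ or $n=T(\varepsilon)$ satisfies
\begin{equation}\label{bound}
\frac{\varepsilon^2}{4}\le\frac{C_1+C_2\ln(n+2)}{L\beta a_4\cdot\frac{13}{4}\big((n+3)^{4/13}-3^{4/13}\big)},
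\end{equation}
where
\[
C_1=\Delta+\frac{\rho_1}{2}\sigma_y^2+\frac{2a_4}{\beta^2}\sigma_y^2,\qquad
C_2=\frac{2\delta^2(a_1a_5^2+a_2a_6^2)}{b}.
\]
In particular, $T(\varepsilon)=\tilde{\mathcal O}(\varepsilon^{-6.5})$.
\end{thm}

\begin{proof}
Let $D_k=(k+2)^{3/13}$ and
\[
V_k=\E\big[\Psi_k+D_{k-1}(a_1\|e_k^x\|^2+a_2\|e_k^y\|^2)\big]\ge g^*.
\]
We multiply the inequalities of Lemma \ref{lem:var} for $e^x$ and $e^y$ by $a_1D_k$ and $a_2D_k$, and bound the three kinds of terms that result. Since $D_k-D_{k-1}\le\frac3{13}(k+1)^{-10/13}\le\frac{12}{13}(k+2)^{-9/13}$, the conditions on $a_5$ and $a_6$ give
\[
a_1D_k(1-\gamma_k)\le a_1D_{k-1}-4s_k,\qquad a_2D_k(1-\theta_k)\le a_2D_{k-1}-80a_4\eta_k.
\]
The terms containing $\delta^2$ add up to at most $C_2/(k+2)$. Finally, $l\le L/4$, $a_1+a_2\le ba_4/(L\beta)$ and $LD_k\eta_k\le\rho_k$ give
\[
\frac{4l^2}{b}(a_1+a_2)D_k\|z_{k+1}-z_k\|^2
\le\frac{\lambda_k}{16\beta}\big(\alpha_k^2\|p_k\|^2+\beta^2\|q_k\|^2\big)
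\le\frac{s_k}{4}\|p_k\|^2+\frac{\beta\lambda_k}{16}\|q_k\|^2,
\]
where we used $\lambda_k\alpha_k^2/\beta=\mu_k\alpha_ks_k\le s_k$. Adding Lemma \ref{lem:main}, and then using $\lambda_k\ge4Ls_k$, $a_4\eta_k\ge s_k$ and $L\beta\le\frac16$, we obtain
\begin{align}
V_k-V_{k+1}+\frac{C_2}{k+2}
&\ge\E\Big[\frac{s_k}{4}\|p_k\|^2+\frac{5\beta\lambda_k}{16}\|q_k\|^2+2s_k\|e_k^x\|^2+72a_4\eta_k\|e_k^y\|^2\Big]\nonumber\\
&\ge L\beta s_k\,\E\Big[\frac54\|(p_k,q_k)\|^2+5\|(e_k^x,e_k^y)\|^2\Big]\ge L\beta s_k\,\E[M_k^2].\label{descent}
\end{align}
Here $M_k=\|(p_k,q_k)\|+\|(e_k^x,e_k^y)\|$, and the last step is Young's inequality.

It remains to pass from $M_k$ to the gap. Projections are nonexpansive and $(v_k,w_k)-\nabla g(z_k)=(e_k^x,e_k^y-\rho_ky_k)$, so
\[
\|\nabla\mathcal G_k\|\le M_k+\rho_k\sigma_y.
\]
Let $n$ be an integer with $2\le n\le T(\varepsilon)$. For each $k<n$ we have $\E\|\nabla\mathcal G_k\|^2>\varepsilon^2$. By Minkowski's inequality, either $\E[M_k^2]\ge\varepsilon^2/2$ or $\rho_k\sigma_y>\varepsilon/4$. The second case forces $k^{4/13}\le16L^2\sigma_y^2/\varepsilon^2$. As $\sum_{k\le K}s_k\le\frac{13}{4}a_4K^{4/13}$, the weights $s_k$ of those indices total at most $52a_4L^2\sigma_y^2/\varepsilon^2$. Using $s_n\le s_1$ and summing \eqref{descent}, we conclude that
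\begin{align*}
\frac{L\beta\varepsilon^2}{4}\sum_{k=1}^ns_k
\le\frac{L\beta\varepsilon^2}{2}\sum_{k=1}^{n-1}s_k
&\le L\beta\sum_{k=1}^{n-1}s_k\E[M_k^2]+26a_4\beta L^3\sigma_y^2\\
&\le V_1-g^*+26a_4\beta L^3\sigma_y^2+C_2\ln(n+2).
\end{align*}
The right side is at most $C_1+C_2\ln(n+2)$, because
\[
V_1-g^*\le\Delta+\Big(\frac{\rho_1}{2}+2\mu_1\Big)\sigma_y^2,\qquad
2\mu_1+26a_4\beta L^3\le\Big(\frac86+\frac{26}{216}\Big)\frac{a_4}{\beta^2}\le\frac{2a_4}{\beta^2}.
\]
Since $\sum_{k=1}^ns_k\ge\frac{13}{4}a_4((n+3)^{4/13}-3^{4/13})$, inequality \eqref{bound} holds for every such $n$. Its right side is $\mathcal O(n^{-4/13}\ln n)$. Hence $T(\varepsilon)$ is finite and of order $\tilde{\mathcal O}(\varepsilon^{-6.5})$.
\end{proof}

\begin{re}
Theorem \ref{thm:main} also gives the explicit form of \cite[Theorem 2.1]{ZX}. That theorem states $T(\varepsilon)\le\max\{\tilde T(\varepsilon),(2L\sigma_y/\varepsilon)^{13/2}-1\}$, where $\tilde T(\varepsilon)$ satisfies \eqref{bound} with $L\beta$, $C_2$ and $C_1$ replaced by
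\[
d_1\le L\beta,\qquad C_2+\frac{12a_2L^2\sigma_y^2}{13b},\qquad
C_1'=S_1-\underline S+\frac{\rho_1}{2}\sigma_y^2+B\rho_1\sigma_y^2.
\]
Here $B=40\alpha_1L^2/(\eta_1\beta^2\rho_2^3)$, $S_k$ is the potential of \cite{ZX}, and $\underline S$ is its lower bound, understood uniformly in $k$ and in its arguments. The definition of $S_k$ gives $S_1\ge\Delta+g^*-B(\rho_1-\rho_2)\sigma_y^2$. It also gives $\underline S\le g^*$: take an optimal $x$, $y=y_k^*(x)$ and zero errors, and let $k\to\infty$. As $B\rho_2\ge40a_4/\beta^2$, we get $C_1'\ge C_1$. So, unless the initial point already meets the criterion, one may take $\tilde T(\varepsilon)=T(\varepsilon)$, and the second entry of the maximum is not needed.
\end{re}

\begin{re}
If $a_5$ or $a_6$ is so large that $\gamma_k,\theta_k\le1$ holds only for $k\ge k_0$, then \eqref{descent} holds for $k\ge k_0$, and $V_{k_0}$ is finite. Starting the sums at $k_0$ gives the same order $\tilde{\mathcal O}(\varepsilon^{-6.5})$.
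\end{re}

\subsection{Nonsmooth Case.}

Zhang and Xu also treat the composite problem
\begin{equation}\label{probns}
\min_{x\in\X}\max_{y\in\Y}\ \hat g(x,y)=g(x,y)+f(x)-h(y),
\end{equation}
with $f$ and $h$ convex and continuous. Their algorithm FORMDA-NS and its stationarity gap are obtained from Algorithm \ref{alg} and Definition \ref{gap} by replacing $\mathcal P_\X$ and $\mathcal P_\Y$ with the proximal maps
\[
a\mapsto\arg\min_{x\in\X}\Big\{f(x)+\frac{\|x-a\|^2}{2\alpha_k}\Big\},\qquad
a\mapsto\arg\min_{y\in\Y}\Big\{h(y)+\frac{\|y-a\|^2}{2\beta}\Big\}.
\]
Let $\hat g_k=g_k+f-h$, and let $\hat g^*$ be the optimal value of \eqref{probns}.

\begin{thm}
Under Assumptions \ref{a1}--\ref{a3}, the conclusion of Theorem \ref{thm:main} holds for FORMDA-NS, with $\hat g_1$ and $\hat g^*$ in place of $g_1$ and $g^*$ in $\Delta$.
\end{thm}

\begin{proof}
The optimality conditions of the proximal steps, together with $f(x_{k+1})-f(x_k)\le\eta_k(f(\tilde x_{k+1})-f(x_k))$, replace \eqref{proj} by
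\begin{align*}
s_k\langle v_k,p_k\rangle+f(x_{k+1})-f(x_k)&\le-s_k\|p_k\|^2,\\
\langle w_k,u-\tilde y_{k+1}\rangle-h(u)+h(\tilde y_{k+1})&\le\langle q_k,u-\tilde y_{k+1}\rangle.
\end{align*}
Hence the final bounds in \eqref{xstep} and \eqref{ystep} hold with $\hat g_k$ on the left sides, and Lemma \ref{lem:main} holds with $\hat g$ in place of $g$ in \eqref{H}. Lemma \ref{lem:var} is unaffected. The proof of Theorem \ref{thm:main} uses the projections only through nonexpansiveness, which proximal maps share.
\end{proof}

\section{Conclusions}\label{sec3}

We have proved the $\tilde{\mathcal O}(\varepsilon^{-6.5})$ bound of Zhang and Xu for FORMDA and its nonsmooth version from one pathwise inequality and one variance recursion. With the potential \eqref{H}, the two players' steps are compared at an arbitrary fixed dual point, so neither the regularity of the value function nor that of the inner maximizer is needed. It would be interesting to know whether the same device shortens the analysis of faster methods such as that of \cite{SPDE}.

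\end{document}
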